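\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newenvironment{prf}[1][Proof]
  {\par\medskip\noindent\textsc{#1.}\ \ignorespaces}
  {\hfill$\square$\par\medskip}

\newcommand{\Cells}{\mathcal{C}}
\newcommand{\qcost}{\mathrm{qcost}}
\newcommand{\mcost}{\mathrm{mcost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\outt}{\mathrm{out}}

\begin{document}

\begin{frontmatter}

\title{The Quantum Rounds-versus-Queries Trade-off\\ for Pointer Chasing Is Quadratic}
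\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huseynzade showed that following a pointer through $k$ tables of $m\ge2$ entries in $d$ rounds,
$1\le d\le k$, takes exactly $(k-d)m+d$ deterministic queries, and asked what happens with
randomised and quantum queries. We prove that the quantum cost is $\Theta(k+m(k-d)^2/k)$ for all these
parameters and every fixed error probability below $1/2$, including zero. The randomised cost with
error $1/3$ stays within a constant factor of the deterministic one. So the first round removed costs
a quantum algorithm only $O(k+m/k)$ queries, and for $m=k^2$ this is a quadratic speed-up at equal
depth. The algorithm amplifies the amplitude of a guess for the next pointer while it moves along the
chain. The lower bound combines the adversary method with a barrier potential. When the last pointer
is to be output and queries are counted in expectation, we determine the cost with $k-1$ rounds up to
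an additive $2(k-1)$. Without error it is $(1+o(1))\pi^2m/(4k)$ if $k\to\infty$ and $k=o(\sqrt m)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

An algorithm that has fewer rounds than its task has steps must read ahead, and most of what it reads
ahead is wasted. For pointer chasing, Huseynzade~\cite{Huseynzade} measured this waste exactly in the
deterministic model: it is $m-1$ reads for each missing round, where $m$ is the size of a table. The
same paper lists randomised and quantum queries among its open directions. We determine the cost in
both models, up to constant factors, at every number of rounds. Randomness leaves the linear
trade-off in place. Quantum queries replace it by a quadratic one.

Pointer chasing is usually cited as a task for which quantum queries do not help. Sequential quantum
algorithms gain at most a constant factor on it~\cite{FGGS,Ozhigov}, and its resistance to parallel
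quantum algorithms is used in cryptography and in lower bounds for Hamiltonian
simulation~\cite{Unruh,CFHL,Chia}. These parallel lower bounds assume that the tables are much larger
than the number of reads. They do not say how the cost grows with the number of rounds removed.

\paragraph{The problem} We are given tables $T_0,\dots,T_{k-1}$, each a map from
$\{0,\dots,m-1\}$ to itself. They define a chain by $a_0=0$ and $a_{j+1}=T_j(a_j)$. The problem $L_k$
asks whether $a_k\ne0$, and the problem $F_k$ asks for $a_k$.

\paragraph{The result} For all $m\ge2$ and $1\le d\le k$, and every fixed error probability in
$[0,1/2)$, both problems have quantum cost
\[
\Theta\Bigl(k+\frac{m\,(k-d)^2}{k}\Bigr)
\]
with $d$ rounds (Theorem~\ref{thm:main}). Compared with the deterministic value $(k-d)m+d$, the
term that depends on $m$ is multiplied by $(k-d)/k$, the fraction of the rounds that are removed.

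The algorithm follows the chain in the ordinary way and carries with it a quantum guess for the
pointer one step further on. Reading $p$ cells of the next table in superposition turns this guess
towards the right answer by an angle of about $\sqrt{p/m}$. The right answer changes from table to
table, but we show that the angle gained so far can be passed on. The angles therefore add up, as in
Grover's search~\cite{Grover}, and after $O(\sqrt{m/p})$ tables the algorithm is a whole step ahead.

The lower bound shows that this rate is optimal. We measure how many chain cells the state of the
algorithm depends on. A round of $q$ reads increases this measure, relative to the ordinary pace of
one cell per round, by at most $2\sqrt{q/m}+5q/m$.

\paragraph{Contributions}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
  \item A quantum algorithm with $d$ rounds and at most $3k+13m(k-d)^2/k$ reads that never errs and
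        whose batch sizes are fixed in advance (Section~\ref{sec:upper}).
  \item A lower bound that matches it up to a constant factor, with no assumption on the relative
        sizes of $k$ and $m$. It holds for bounded error, even if reads are counted in expectation
        (Section~\ref{sec:lower}).
  \item The expected cost of $F_k$ with $k-1$ rounds, up to an additive $2(k-1)$, for every error
        probability up to that of a blind guess (Section~\ref{sec:first}).
  \item For comparison, a short proof that the randomised cost with error $1/3$ is
        $\Theta((k-d)m+d)$ (\ref{app:rand}).
\end{enumerate}

\paragraph{Scope} The theorem of~\cite{Huseynzade} is exact in its own model, and we go beyond it by
allowing stronger algorithms. Our general result is tight up to constant factors, which we have not
optimised. A sharp constant is obtained only in the setting of item~3. We count rounds and reads, not
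gates, and the tables can be read only in the forward direction. Unlike those of~\cite{Huseynzade},
our proofs have not been machine-checked.

\paragraph{Organisation} The model and the problem occupy Sections~\ref{sec:model}
and~\ref{sec:problem}, and the statements are collected in Section~\ref{sec:results}. The two halves
of the trade-off follow in Sections~\ref{sec:upper} and~\ref{sec:lower}, and the case $d=k-1$ in
Section~\ref{sec:first}. We close with earlier work (Section~\ref{sec:related}) and open questions
(Section~\ref{sec:directions}).

\section{The model}\label{sec:model}

Write $[m]=\{0,\dots,m-1\}$. An input is a function $x:\Cells\to[m]$ on a finite set of cells. We use
the standard model of parallel quantum queries~\cite{Zalka,JMdW}, with batches whose size may vary
from round to round.

\begin{definition}[Quantum strategies]\label{def:strat}
A \emph{slot} consists of an address register with basis $\Cells\cup\{\bot\}$ and an answer register
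with basis $[m]$. A slot with address $\bot$ is \emph{idle}. A \emph{round of width $w$} applies
\[
\ket{c}\ket{y}\longmapsto\ket{c}\ket{y+x(c)\bmod m},\qquad x(\bot):=0,
\]
to $w$ slots at once. A \emph{strategy of depth $d$} starts in a fixed state of a finite-dimensional
space and performs $d$ rounds, of fixed widths $w_1,\dots,w_d\ge0$. Before, between and after the
rounds it applies unitaries that do not depend on $x$. A projective measurement then gives its output.
It computes $f$ \emph{with error $\eps$} if on every input $x$ the output is $f(x)$ with probability
at least $1-\eps$.
\end{definition}

\begin{definition}[Cost and mean cost]\label{def:cost}
The \emph{cost} of a strategy is $w_1+\dots+w_d$. Its \emph{mean cost on $x$} is the sum, over the
rounds, of the expected number of non-idle slots in the state entering that round. Its \emph{mean
cost} is the maximum of this quantity over $x$. We write $\qcost_d^\eps(f)$ and $\mcost_d^\eps(f)$ for
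the infima of the cost and of the mean cost over the strategies of depth $d$ that compute $f$ with
error $\eps$.
\end{definition}

Mean cost is the parallel form of the Las Vegas complexity of Belovs and Yolcu~\cite{BY}. Clearly
$\mcost_d^\eps(f)\le\qcost_d^\eps(f)\le\qcost_d^0(f)$. Coin tosses and intermediate measurements can
be deferred to the end without changing either cost. In particular a classical randomised algorithm
with $d$ rounds is a strategy of depth $d$, whose mean cost on $x$ is its expected number of reads.

We say that a strategy \emph{knows} a value $a=a(x)$ if on every input it holds a register in the
basis state $\ket{a}$. It may then apply unitaries that depend on $a$. We also use the fact that if
two families of vectors have the same inner products, then an isometry maps the first to the second.
A strategy can apply any such isometry with the help of blank registers.

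For Hermitian operators, $A\preceq B$ means that $B-A$ is positive semidefinite. For a statement $P$
about the input, $[P]$ is its indicator, or the diagonal projection with these entries.

\section{The problem: pointer chasing}\label{sec:problem}

Throughout, $k\ge1$, $m\ge2$ and $\Cells=[k]\times[m]$. The cell $(j,a)$ is column $a$ of table $j$.

\begin{definition}[Pointer chasing]
The \emph{chain} of an input $x$ is given by $a_0=0$ and $a_{j+1}=x(j,a_j)$ for $0\le j<k$. The cells
$(j,a_j)$, $0\le j<k$, are its \emph{chain cells}. We put $F_k(x)=a_k$ and $L_k(x)=[a_k\ne0]$, and
call $L_k(x)$ the \emph{label} of $x$.
\end{definition}

A strategy for $F_k$ gives one for $L_k$. By~\cite[Theorem~4.1]{Huseynzade}, the deterministic cost
of $L_k$ with $1\le d\le k$ rounds is $(k-d)m+d$. The algorithm attaining it reads the first $d$ chain
cells, one in each round, and all of the last $k-d$ tables. It computes $F_k$ as well.

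\section{Results}\label{sec:results}

For $0\le\eps<1/2$ let $\gamma=\gamma(\eps)=\frac13\bigl(1-2\sqrt{\eps(1-\eps)}\bigr)$. Then
$0<\gamma\le1/3$, and $\gamma(1/3)>1/53$.

\begin{theorem}[Quantum trade-off]\label{thm:main}
Let $m\ge2$, $1\le d\le k$, $0\le\eps<1/2$ and $f\in\{L_k,F_k\}$. Then
\[
\max\Bigl\{\gamma k,\ \frac{\gamma^2m(k-d)^2}{9k}\Bigr\}
\le\mcost_d^\eps(f)\le\qcost_d^0(f)\le 3k+\frac{13\,m(k-d)^2}{k}.
\]
\end{theorem}

The outer inequalities are Propositions~\ref{prop:upper} and~\ref{prop:lower}. For the first round
removed, and the mean cost of $F_k$, we can say more. Put $\omega=\arcsin(1/\sqrt m)$.

\begin{theorem}[The first round]\label{thm:first}
Let $k\ge2$, $m\ge2$, $0\le\eps\le1-1/m$ and $\tau=\arcsin\sqrt{1-\eps}-\omega$. Then
\[
0\le\mcost_{k-1}^\eps(F_k)-(k-1)\,m\sin^2\frac{\tau}{k-1}\le2(k-1).
\]
In particular, $\mcost_{k-1}^0(F_k)=(1+o(1))\,\pi^2m/(4k)$ if $k\to\infty$ and $k=o(\sqrt m)$.
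\end{theorem}

For $\eps=0$ and $m\to\infty$, the mean cost divided by $m$ tends to $1$, $1$ and $3/4$ when $k=2$,
$3$ and $4$. So the leading constant first drops below the deterministic one at four tables.

The next statement, proved in \ref{app:rand}, shows that the saving in Theorem~\ref{thm:main} cannot
be obtained from randomness.

\begin{proposition}[Randomised algorithms]\label{prop:rand}
Let $1\le d\le k$. A classical randomised algorithm with $d$ rounds that computes $L_k$ with error
$1/3$ makes, on some input, at least $\max\{k/53,\,(k-d)m/62\}$ reads in expectation.
\end{proposition}

\begin{corollary}[Separations]\label{cor:sep}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
  \item For $k\ge2$, $m=k^2$ and $d=k-1$, the problem $L_k$ has quantum cost $O(k)$ without error and
        randomised cost $\Omega(k^2)$ with error $1/3$.
  \item Let $3\le w\le m$, and let every round have width at most $w$. A quantum strategy can compute
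        $L_k$ without error in $k-\lfloor\frac19k\sqrt{w/m}\rfloor$ rounds. With error $1/3$, quantum
        strategies need at least $k-371\,k\sqrt{w/m}$ rounds, and randomised algorithms need at least
        $k-62\,kw/m$.
\end{enumerate}
\end{corollary}

\begin{prf}
Part (i) and the last claim of (ii) follow from Theorem~\ref{thm:main} and
Proposition~\ref{prop:rand}. For the first claim of (ii), use Lemma~\ref{lem:skip} below with
$p=w-2\ge w/3$ and $n=\lceil\frac\pi2\sqrt{m/p}\,\rceil$. It saves one round on every
$2n+1\le(\pi\sqrt3+3)\sqrt{m/w}<9\sqrt{m/w}$ tables. For the second claim we may assume $d\le k$.
Proposition~\ref{prop:lower} with mean cost at most $kw$ then gives $\gamma(k-d)\le7k\sqrt{w/m}$.
\end{prf}

\section{The upper bound}\label{sec:upper}

\begin{proposition}[Upper bound]\label{prop:upper}
For $1\le d\le k$ we have $\qcost_d^0(F_k)\le3k+13m(k-d)^2/k$.
\end{proposition}

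In $\mathbb{C}^m$ let $\ket u=m^{-1/2}\sum_v\ket v$ and
$\ket{e_a}=(\ket a-\sin\omega\,\ket u)/\cos\omega$. The $\ket{e_a}$ are unit vectors orthogonal to
$\ket u$, and any two of them have inner product $-1/(m-1)$. The \emph{hint for $a$ of angle $\theta$}
is
\[
\ket{h_\theta(a)}=\cos\theta\,\ket u+\sin\theta\,\ket{e_a}.
\]
The hint of angle $0$ does not depend on $a$, and the hint of angle $\pi/2-\omega$ is $\ket a$.
Reading a cell of content $v$ into an answer register fixes $\ket u$ and maps $\ket{e_0}$ to
$\ket{e_v}$. It therefore maps $\ket{h_\theta(0)}$ to $\ket{h_\theta(v)}$.

Fix an integer $p$ with $1\le p<m$ and put $\delta=\arcsin\sqrt{p/m}$. Let $\ket{\inn_a}$ and
$\ket{\outt_a}$ be the uniform superpositions of the $p$-subsets of $[m]$ that contain $a$ and that
avoid $a$. The gain in angle comes from turning a hint into a batch.

\begin{lemma}[From a hint to a batch]\label{lem:batch}
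There is an isometry $V$ such that, for all $a$ and $\theta$,
\[
V\ket{h_\theta(a)}=\sin(\theta+\delta)\ket{\inn_a}+\cos(\theta+\delta)\ket{\outt_a}.
\]
\end{lemma}

\begin{prf}
The vector $\ket U=\sin\delta\ket{\inn_a}+\cos\delta\ket{\outt_a}$ is the uniform superposition of all
$p$-subsets, so it does not depend on $a$. The unit vector
$\ket{D_a}=\cos\delta\ket{\inn_a}-\sin\delta\ket{\outt_a}$ is orthogonal to it. The coefficient of a
set $S$ in $\ket{D_a}$ is
\[
\binom mp^{-1/2}\,\frac{[a\in S]-p/m}{\sin\delta\cos\delta},
\]
so $\sum_a\ket{D_a}=0$. By symmetry, any two of the $\ket{D_a}$ then have inner product $-1/(m-1)$.
Hence an isometry $V$ maps $\ket u$ to $\ket U$ and each $\ket{e_a}$ to $\ket{D_a}$. The addition
formulas for sine and cosine give the claim.
\end{prf}

\begin{lemma}[Passing a hint on]\label{lem:step}
Let $0\le j\le k-3$, and let $\theta,\theta'\in[0,\pi/2]$ satisfy
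$\sin\theta'\le\sin(\theta+\delta)$. Suppose that a strategy knows $a_j$ and holds
$\ket{h_\theta(a_{j+1})}$. After two more rounds, of widths $p+1$ and $p+2$, it can know $a_{j+2}$ and
hold $\ket{h_{\theta'}(a_{j+3})}$.
\end{lemma}

\begin{prf}
Put $\sigma=\theta+\delta$ and $a=a_{j+1}$. Choose $\alpha\in[0,\pi/2]$ with
$\sin\sigma\sin\alpha=\sin\theta'$.

\emph{First round.} Apply $V$ to the hint, encoding a set $S$ by the $p$ addresses $(j+1,b)$,
$b\in S$, in increasing order. Read these cells into answer registers that start at $0$. In one more
slot read $(j,a_j)$. The strategy now knows $a$.

\emph{Between the rounds.} Take an extra idle slot with answer register $\ket{h_\alpha(0)}$. If
$a\in S$, then the slot with address $(j+1,a)$ holds $a_{j+2}$. In that case, reversibly set the
address of the extra slot to $c=(j+2,a_{j+2})$. Then negate the $p$ answers modulo $m$.

\emph{Second round.} Submit the $p$ slots again, which returns their answer registers to $0$. Submit
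the extra slot too, and in one more slot read $(j+1,a)$. The strategy now knows $a_{j+2}$, and hence
$c$. With $v=x(c)=a_{j+3}$, the state of $S$ and the extra slot is
\[
\sin\sigma\,\ket{\inn_a}\ket c\ket{h_\alpha(v)}+\cos\sigma\,\ket{\outt_a}\ket\bot\ket{h_\alpha(0)}
=\ket\zeta+\sin\theta'\,\ket{\inn_a}\ket c\ket{e_v},
\]
where
\[
\ket\zeta=\sin\sigma\cos\alpha\,\ket{\inn_a}\ket c\ket u
+\cos\sigma\,\ket{\outt_a}\ket\bot\ket{h_\alpha(0)}.
\]
This state is not entangled with any other register.

The vector $\ket\zeta$ does not depend on $v$ and is orthogonal to every
$\ket{\inn_a}\ket c\ket{e_v}$, so its norm is $\cos\theta'$. For fixed $a$ and $c$, the $m$ possible
states thus have the same inner products as the hints $\ket{h_{\theta'}(v)}$, $v\in[m]$. The strategy
knows $a$ and $c$, so it can apply the isometry that maps the former to the latter.
\end{prf}

\begin{lemma}[Saving one round]\label{lem:skip}
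Let $n$ be an integer with $n\delta\ge\pi/2$, and let $0\le j\le k-2n-1$. A strategy that knows $a_j$
can come to know $a_{j+2n+1}$ in $2n$ rounds of width at most $p+2$ and total width $n(2p+3)$.
\end{lemma}

\begin{prf}
Put $\theta_i=\min\{i\delta,\pi/2-\delta\}$ for $0\le i<n$, and $\theta_n=\pi/2-\omega$. Then
$\theta_0=0$ and $\theta_{n-1}=\pi/2-\delta$, and $\theta_{i+1}\le\theta_i+\delta\le\pi/2$ for all
$i<n$. Start from $\ket u=\ket{h_0(a_{j+1})}$ and apply Lemma~\ref{lem:step} $n$ times with these
angles. The last hint is $\ket{a_{j+2n+1}}$.
\end{prf}

\begin{prf}[Proof of Proposition~\ref{prop:upper}]
Let $s=k-d$. If $s=0$, follow the chain with $k$ reads. If $d<10s$, then $k<11s$, and the
deterministic algorithm costs $sm+d\le11ms^2/k+k$.

Otherwise $n=\lfloor d/(2s)\rfloor\ge5$. Let $p=\lceil m\sin^2(\pi/(2n))\rceil$. Then
$1\le p\le\lceil m/10\rceil<m$, $n\delta\ge\pi/2$ and $p\le1+\pi^2m/(4n^2)$. Apply
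Lemma~\ref{lem:skip} $s$ times in succession, and follow the chain for the remaining $d-2ns$ rounds.
This passes through $s(2n+1)+d-2ns=k$ tables in $d$ rounds, at cost
\[
sn(2p+3)+d-2ns\le d+3sn+\frac{\pi^2ms}{2n}\le\frac52\,d+\frac{\pi^2ms}{2n}.
\]
Finally $k=d+s<(2n+3)s\le13ns/5$, so the last term is at most $(13\pi^2/10)\,ms^2/k\le13ms^2/k$.
\end{prf}

\section{The lower bound}\label{sec:lower}

\begin{proposition}[Lower bound]\label{prop:lower}
Let $1\le d\le k$ and $0\le\eps<1/2$. If a strategy of depth $d$ and mean cost $\mu$ computes $L_k$
with error $\eps$, then
\[
\mu\ge\gamma k\qquad\text{and}\qquad\gamma(k-d)\le2\sqrt{d\mu/m}+5\mu/m.
\]
Consequently $\mu\ge\gamma^2m(k-d)^2/(9k)$.
\end{proposition}

\subsection{Why the usual arguments do not suffice}

The usual way to show that a chain is sequential is a hybrid argument~\cite{BBBV,Unruh,Chia}. One
hides from each round the chain cells that should still be out of its reach, and a round of $q$ reads
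adds about $\sqrt{q/m}$ to the resulting error. The argument says nothing once these errors add up to
a constant, which can happen at a total cost of about $m/k$. By Lemma~\ref{lem:skip} a strategy really
can be ahead at that point. We must therefore measure \emph{how far} ahead it is.

The adversary method~\cite{Ambainis,JMdW} provides measures of this kind, but it is normally used up
to constant factors. That is not enough here, since a bound of $1.01$ cells per round would say
nothing about $d\ge0.995k$. We need the bound $1+O(\sqrt{q/m}+q/m)$, with leading term exactly $1$.

\subsection{The exchange adversary}

Let $X$ be the set of inputs $x=(\pi_0,\dots,\pi_{k-1})$ whose tables are permutations. For $x\in X$
we run the strategy on the input $\hat x$ obtained by reducing the entries of the last table modulo
$2$. The label of $\hat x$ is the parity of $a_k(x)$.

For $t\in[k]$ and $b\in[m]$, consider the map on $X$ that exchanges the entries of $\pi_t$ in columns
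$a_t$ and $b$. It does not change $a_t$, so it is an involution. Let $A_t$ be the average over $b$ of
the permutation matrices of these maps, and let $B_t=A_t^2$. The matrix $B_t$ is symmetric and
stochastic, and $0\preceq B_t\preceq I$. If $y$ is drawn from the row $B_t(x,\cdot)$, that is, obtained
from $x$ by two independent random exchanges, then:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
  \item $y$ agrees with $x$ outside table $t$, so $a_t(y)=a_t(x)$;
  \item $a_{t+1}(y)$ is uniform on $[m]$, and so is $a_k(y)$, since the later tables are permutations;
  \item each cell of table $t$ other than $(t,a_t)$ is changed with probability at most $2/m$.
\end{enumerate}

For a set $Q$ of cells, let $q=|Q|$, let $q_t$ be the number of its cells in table $t$, and let
$Z_t=[(t,a_t)\in Q]$. By (a), the projection $Z_t$ commutes with $B_t$. We shall bound the norm of a
sum of the matrices $Z_tB_t$ by a weighted Schur test, as in the weighted adversary
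method~\cite{SS}. The weights come from the barrier potential of Batson, Spielman and
Srivastava~\cite{BSS}, run backwards through the tables.

\begin{lemma}[Weights]\label{lem:weights}
Let $Q\ne\emptyset$, $\rho=\sqrt{q/m}$ and $1\le r\le k$. There are numbers $\lambda_t^x(b)>0$, for
$r-1\le t<k$, $x\in X$ and $b\in[m]$, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
  \item The function $\lambda_t^x$ depends on $x$ only through $\pi_{t+1},\dots,\pi_{k-1}$.
  \item $\sum_b1/\lambda_t^x(b)\le m$.
  \item Along the chain of $x$,
        $\ \lambda_{r-1}^x(a_r)+\sum_{t=r}^{k-1}Z_t(x)\,\lambda_t^x(a_{t+1})\le(1+\rho)^2$.
\end{enumerate}
\end{lemma}

\begin{prf}
We omit the superscript $x$. Put $\Delta_t=(1+\rho)q_t/(\rho m)$. For $t=k,k-1,\dots,r$ we construct
functions $g_t:[m]\to(0,\infty)$ that depend only on $\pi_t,\dots,\pi_{k-1}$ and satisfy
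\begin{equation}\label{eq:barrier}
\sum_b\frac1{g_t(b)}\le\frac m{1+\rho}.
\end{equation}
Start with $g_k\equiv1+\rho$. Given $g_{t+1}$, let $G=g_{t+1}+\Delta_t$. With $\lambda_t$ as chosen
below, set
\begin{equation}\label{eq:rec}
g_t(a)=G(\pi_t(a))-[(t,a)\in Q]\,\lambda_t(\pi_t(a)).
\end{equation}

If $q_t=0$, take $\lambda_t\equiv1$. Then $g_t$ is a rearrangement of $g_{t+1}$, and (i), (ii)
and~\eqref{eq:barrier} hold. If $q_t>0$, define $\lambda_t$ by
\[
\kappa=\frac{\Delta_t}{q_t}\sum_b\frac1{G(b)^2},\qquad
\frac1{\lambda_t(b)}=\frac1{G(b)}+\frac1{\kappa\,G(b)^2}.
\]
Property (i) is clear. Property (ii) holds because
\[
\sum_b\frac1{\lambda_t(b)}\le\frac m{1+\rho}+\frac{q_t}{\Delta_t}
=\frac m{1+\rho}+\frac{\rho m}{1+\rho}=m.
\]
Moreover $G-\lambda_t=G/(\kappa G+1)$. So $g_t$ is positive, and $1/(G-\lambda_t)=1/G+\kappa$. Since
$\pi_t$ is a permutation,
\[
\sum_a\frac1{g_t(a)}=\sum_b\frac1{G(b)}+q_t\kappa
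=\sum_b\frac{G(b)+\Delta_t}{G(b)^2}\le\sum_b\frac1{G(b)-\Delta_t}=\sum_b\frac1{g_{t+1}(b)}.
\]
This proves~\eqref{eq:barrier} for $t$.

At the end put $\lambda_{r-1}=g_r$. It satisfies (i), and it satisfies (ii) by~\eqref{eq:barrier}.
At $a=a_t$, equation~\eqref{eq:rec} reads
$g_t(a_t)=g_{t+1}(a_{t+1})+\Delta_t-Z_t(x)\lambda_t(a_{t+1})$. Summing over $t$ shows that the left
side of (iii) equals
\[
1+\rho+\sum_{t\ge r}\Delta_t\le1+\rho+(1+\rho)\rho=(1+\rho)^2,
\]
as required.
\end{prf}

\begin{lemma}[Norm bound]\label{lem:norm}
For every set $Q$ of $q$ cells and every $1\le r\le k$,
\[
B_{r-1}+\sum_{t=r}^{k-1}Z_tB_t\preceq\bigl(1+\sqrt{q/m}\bigr)^2I.
\]
\end{lemma}

\begin{prf}
This is clear if $q=0$. Otherwise let $z_{r-1}(x)=1$ and $z_t(x)=Z_t(x)$ for $t\ge r$. The matrices
$M_t(x,y)=z_t(x)B_t(x,y)$ are symmetric by (a), and their entries are non-negative. Put
$\Lambda_t(x)=\lambda_t^x(a_{t+1}(x))$. For $f\in\mathbb{C}^X$ we have
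\[
2|f(x)||f(y)|\le|f(x)|^2\frac{\Lambda_t(x)}{\Lambda_t(y)}+|f(y)|^2\frac{\Lambda_t(y)}{\Lambda_t(x)},
\]
and therefore, by symmetry,
\[
\ip{f}{M_tf}\le\sum_x|f(x)|^2\,z_t(x)\Lambda_t(x)\sum_y\frac{B_t(x,y)}{\Lambda_t(y)}.
\]
If $B_t(x,y)\ne0$, then $\lambda_t^y=\lambda_t^x$ by (a) and Lemma~\ref{lem:weights}(i). By (b), the
inner sum thus equals $\frac1m\sum_b1/\lambda_t^x(b)$, which is at most $1$ by
Lemma~\ref{lem:weights}(ii). Now sum over $t$ and apply Lemma~\ref{lem:weights}(iii).
\end{prf}

\subsection{The progress made in a round}

Run the strategy on the uniform superposition of all $x\in X$, held in an additional input register.
After $r$ rounds the joint state is $\psi_r=|X|^{-1/2}\sum_x\ket x\otimes\psi_{r,x}$, where
$\psi_{r,x}$ is the state of the strategy on $\hat x$. Let $B_t$ act on the input register, and define
\[
\beta_t(r)=\ip{\psi_r}{B_t\psi_r}=\Ex_{x}\,\Ex_{y\sim B_t(x,\cdot)}\ip{\psi_{r,x}}{\psi_{r,y}},
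\qquad
\Phi_r=\sum_{t=r}^{k-1}\bigl(1-\beta_t(r)\bigr).
\]
The unitaries of the strategy do not change these numbers, and $\beta_t(0)=1$. The sum $\Phi_r$ omits
the $r$ tables that ordinary pointer chasing passes in $r$ rounds, so it measures the lead of the
strategy. Let $\mu_r$ be the expected number of non-idle slots in the joint state entering round $r$.
Then $\sum_r\mu_r\le\mu$.

\begin{lemma}[One round]\label{lem:round}
For $1\le r\le d$,
\[
\Phi_r-\Phi_{r-1}\le2\sqrt{\mu_r/m}+5\mu_r/m
\qquad\text{and}\qquad
\sum_{t=0}^{k-1}\bigl(\beta_t(r-1)-\beta_t(r)\bigr)\le\mu_r.
\]
\end{lemma}

\begin{prf}
Let $\phi$ be the joint state entering round $r$. The round is a unitary $O$ that is block diagonal in
$x$, with blocks $O_x$. Put $H_t=B_t-O^*B_tO$. Then $\beta_t(r-1)-\beta_t(r)=\ip\phi{H_t\phi}$, so
\begin{equation}\label{eq:diff}
\Phi_r-\Phi_{r-1}=\Bigl\langle\phi,\Bigl(B_{r-1}+\sum_{t=r}^{k-1}H_t\Bigr)\phi\Bigr\rangle-1.
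\end{equation}
All these operators are block diagonal with respect to the addresses in the slots. Fix the addresses,
and let $Q$ be the set of cells among them. On this block, $O_x=O_y$ whenever $x$ and $y$ agree on $Q$.

The projection $Z_t$ commutes with $B_t$ and with $O$, and $O^*B_tO\succeq0$. Hence
$Z_tH_t\preceq Z_tB_t$. The remaining part $(I-Z_t)H_t$ is Hermitian, and its $(x,y)$ block is
\[
(1-Z_t(x))\,B_t(x,y)\,(I-O_x^*O_y).
\]
If $Z_t(x)=0$, then by (a) and (c) a random $y\sim B_t(x,\cdot)$ differs from $x$ on $Q$ with
probability at most $2q_t/m$. So in each row the norms of the blocks sum to at most $4q_t/m$, and
$\|(I-Z_t)H_t\|\le4q_t/m$. Together with Lemma~\ref{lem:norm} this gives
\[
B_{r-1}+\sum_{t=r}^{k-1}H_t\preceq\Bigl(\bigl(1+\sqrt{q/m}\bigr)^2+\frac{4q}m\Bigr)I
=\Bigl(1+2\sqrt{q/m}+\frac{5q}m\Bigr)I.
\]
In the state $\phi$ the expectation of $q$ is at most $\mu_r$. The first claim now follows
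from~\eqref{eq:diff} and the concavity of the square root.

For the second claim, note that $H_t=0$ on the block if $q_t=0$, and that $H_t\preceq I$ always. Hence
$\sum_tH_t\preceq qI$ on the block.
\end{prf}

\begin{prf}[Proof of Proposition~\ref{prop:lower}]
If $\hat x$ and $\hat y$ have different labels, then one measurement distinguishes $\psi_{d,x}$ from
$\psi_{d,y}$ with error at most $\eps$ on each. This implies
$|\ip{\psi_{d,x}}{\psi_{d,y}}|\le2\sqrt{\eps(1-\eps)}$ (see~\cite{Ambainis}). By (b), for
$y\sim B_t(x,\cdot)$ the labels differ with probability at least $\lfloor m/2\rfloor/m\ge1/3$. Hence
$1-\beta_t(d)\ge\gamma$ for every $t$.

Summing the second inequality of Lemma~\ref{lem:round} over the rounds gives $\gamma k\le\mu$. Summing
the first, with $\Phi_0=0$, and using the Cauchy--Schwarz inequality gives
\[
\gamma(k-d)\le\Phi_d\le2\sqrt{d\mu/m}+5\mu/m.
\]
If $\mu<\gamma^2m(k-d)^2/(9k)$, the right side would be less than
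$(\frac23+\frac59\gamma)\,\gamma(k-d)\le\gamma(k-d)$, which is impossible.
\end{prf}

Since $F_k$ determines $L_k$, Theorem~\ref{thm:main} follows.

\section{The price of the first round}\label{sec:first}

We prove Theorem~\ref{thm:first}. In this section $n=k-1$. Note that $0\le\tau<\pi/2$.

\subsection{The strategy}

When reads are counted in expectation, each cell can be included in the batch independently of the
others. The unwanted answers are then not entangled with the wanted one, and no round is needed to
erase them.

Put $\delta=\tau/n$ and $\ket{\chi_\theta}=\cos\theta\ket0+\sin\theta\ket1$. We maintain the following
invariant for $1\le j\le n$.
\begin{quote}
Before round $j$ the strategy knows $a_{j-1}$ and holds $m$ qubits in a product state. Qubit $a_j$ is
in the state $\ket{\chi_{j\delta}}$, and all the others are in the state $\ket{\chi_\delta}$.
\end{quote}
For $j=1$ this state does not depend on the input. In round $j$, one slot reads $(j-1,a_{j-1})$, so
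that $a_j$ is known afterwards. For each $b\in[m]$, a further slot reads $(j,b)$ if qubit $b$ is $1$
and is idle otherwise; we identify its address with the qubit. These $m$ slots remain in a product
state. After the round the strategy selects slot $a_j$ and sets the others aside.

If $j<n$, the answer registers start at $0$, and the selected slot ends in the state
\[
\cos(j\delta)\ket0\ket0+\sin(j\delta)\ket1\ket{a_{j+1}}.
\]
Apply an isometry that maps $\ket0\ket0$ to the all-zero string of $m$ qubits, and $\ket1\ket b$ to
the string with a single $1$ in position $b$. Now qubit $a_{j+1}$ is in the state
$\ket{\chi_{j\delta}}$ and the others are in the state $\ket0$. Rotating every qubit by $\delta$ gives
the invariant for $j+1$.

In round $n$, prepare each answer register as $\ket u$ if its qubit is $0$, and as $\ket{e_0}$ if its
qubit is $1$. The selected slot ends in the state
$\cos\tau\ket0\ket u+\sin\tau\ket1\ket{e_{a_k}}$. Flipping the qubit on the orthogonal complement of
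$\ket u$ leaves $\ket{h_\tau(a_k)}$ in the answer register. Measuring this register gives $a_k$ with
probability $\sin^2(\tau+\omega)=1-\eps$.

In each round the expected number of non-idle slots is at most $2+m\sin^2\delta$. This proves the
upper bound of Theorem~\ref{thm:first}.

\subsection{Optimality}

We track an angle, as in the exact lower bounds for search~\cite{Zalka,DH}, and we use the projections
that underlie Zhandry's recording method~\cite{Zhandry}.

\begin{lemma}[Angles add]\label{lem:angle}
Let $\Pi$ and $W$ be orthogonal projections. Let $M$ commute with both and satisfy
$0\preceq M\preceq I$ and $\Pi W\Pi=M\Pi$. For every unit vector $\phi$,
\[
\arcsin\|W\phi\|\le\arccos\|\Pi\phi\|+\arcsin\sqrt{\ip\phi{M\phi}}.
\]
\end{lemma}

\begin{prf}
Call the three angles $\eta$, $\theta$ and $\delta$, from left to right. Suppose first that $M$ is a
scalar. We may assume $\theta,\delta<\pi/2$. The vector $\phi$ makes the angle $\theta$ with
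$\Pi\phi$. By hypothesis, $\Pi\phi$ makes the angle $\delta$ with its projection to $\ker W$. As
$\eta$ is the angle between $\phi$ and $\ker W$, the triangle inequality for angles gives the claim.

In general, decompose $\phi$ along the eigenspaces of $M$. Let the non-zero components have squared
norms $p_i$ and, after normalisation, angles $\eta_i\le\theta_i+\delta_i$. Then
$\cos2\eta=\sum_ip_i\cos2\eta_i$, and likewise for $\theta$ and $\delta$. Choose
$\theta_i'\in[0,\theta_i]$ and $\delta_i'\in[0,\delta_i]$ with $\theta_i'+\delta_i'=\eta_i$. Consider
the unit vectors
\[
v_1=\bigl(\sqrt{p_i}\,e^{-2\mathrm{i}\theta_i'}\bigr)_i,\qquad
v_2=\bigl(\sqrt{p_i}\bigr)_i,\qquad
v_3=\bigl(\sqrt{p_i}\,e^{2\mathrm{i}\delta_i'}\bigr)_i,
\]
with the real part of the usual inner product. The angle between $v_1$ and $v_2$ is at most $2\theta$,
the angle between $v_2$ and $v_3$ is at most $2\delta$, and the angle between $v_1$ and $v_3$ is
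$2\eta$. The triangle inequality applies again.
\end{prf}

\begin{prf}[Proof of the lower bound in Theorem~\ref{thm:first}]
Take a strategy of depth $n$ and mean cost $\mu$ that computes $F_k$ with error $\eps$. Run it on the
uniform superposition of \emph{all} inputs, and let $\psi_j$ be the joint state after $j$ rounds. The
input register has one factor $\mathbb{C}^m$ for each cell $c$. Let $E_c$ project this factor onto
$\ket u$, and define
\[
\Pi_j=\sum_a[a_j=a]\,E_{(j,a)},\qquad\theta_j=\arccos\|\Pi_j\psi_j\|\qquad(0\le j\le n).
\]
Since $a_j$ depends only on the tables before $j$, the operator $\Pi_j$ is an orthogonal projection
acting on tables $0,\dots,j$, and
\begin{equation}\label{eq:uniform}
\Pi_j\,[a_{j+1}=a]\,\Pi_j=\Pi_j/m\qquad\text{for all }a\in[m].
\end{equation}
Also $\theta_0=0$.

Fix $1\le j\le n$, and let $\phi$ be the state entering round $j$. Let $R_c$ project onto the states
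in which some slot of this round has address $c$. The projection $W_c=I-E_c(I-R_c)$ commutes with the
round, because the round acts trivially on the factor of a cell that is not addressed. Moreover
\[
I-E_c\preceq W_c\preceq(I-E_c)+R_c.
\]
The same holds in every earlier round, and $I-E_c$ has expectation $0$ at the start. By induction,
$\ip\phi{W_c\phi}$ is at most the expected number of reads of $c$ in rounds $1,\dots,j$. Put
\[
W=\sum_a[a_j=a]\,W_{(j,a)},\qquad M=\frac1m\sum_aW_{(j,a)},\qquad
\delta_j=\arcsin\sqrt{\ip\phi{M\phi}}.
\]
Then $m\sin^2\delta_j$ is at most the expected number of reads in table $j$, so
\begin{equation}\label{eq:budget}
m\sum_{j=1}^n\sin^2\delta_j\le\mu.
\end{equation}

The projections $W_{(j,a)}$ commute with each other. They act only on table $j$ and on the addresses,
so they also commute with $\Pi_{j-1}$ and with every $[a_j=a']$. Hence $W$ is a projection, $M$
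commutes with $W$ and $\Pi_{j-1}$, and $\Pi_{j-1}W\Pi_{j-1}=M\Pi_{j-1}$ by~\eqref{eq:uniform}. As
$I-\Pi_j\preceq W$ and $W$ commutes with the round, we have $\sin\theta_j\le\|W\phi\|$. Also
$\|\Pi_{j-1}\phi\|=\cos\theta_{j-1}$. Lemma~\ref{lem:angle} now gives
$\theta_j\le\theta_{j-1}+\delta_j$.

Finally let $(P_a)_{a\in[m]}$ be the output measurement. By~\eqref{eq:uniform},
Lemma~\ref{lem:angle} applies to the final state with $\Pi=\Pi_n$, $W=\sum_a[a_k=a]P_a$ and $M=I/m$.
It gives $\arcsin\sqrt{1-\eps}\le\theta_n+\omega$. Therefore $\delta_1+\dots+\delta_n\ge\tau$.

Decrease the $\delta_j$, keeping them non-negative, until their sum is $\tau$. Since $\tau<\pi/2$, the
identity
\[
\sin^2\alpha+\sin^2\alpha'=1-\cos(\alpha+\alpha')\cos(\alpha-\alpha')
\]
shows that replacing two unequal angles by their mean strictly decreases $\sum_j\sin^2\delta_j$. By
compactness, the minimum of this sum is attained at equal angles. So~\eqref{eq:budget} yields
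$\mu\ge nm\sin^2(\tau/n)$.
\end{prf}

\section{Related work}\label{sec:related}

\paragraph{Rounds and queries} Our starting point is the deterministic theorem of
Huseynzade~\cite{Huseynzade}, which was prompted by the adaptivity hierarchy of Canonne and
Gur~\cite{CG}. Reading random pointers ahead in the hope of skipping a step is a classical idea, used
by Nisan and Wigderson~\cite{NW} in communication complexity. Section~\ref{sec:upper} makes such
attempts add up in amplitude instead of in probability.

\paragraph{Parallel quantum queries} Zalka~\cite{Zalka} determined the cost of parallel search, and
Jeffery, Magniez and de Wolf~\cite{JMdW} extended the adversary method to parallel queries. Girish,
Sinha, Tal and Wu~\cite{GSTW} separated consecutive numbers of quantum rounds. Carolan, Gilani and
Vempati~\cite{CGV} studied parallel quantum advantage, and their paper includes deterministic parallel
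bounds for pointer chasing. The closest algorithmic precedent we know is due to
Ozhigov~\cite{OzhigovPar}, who gained a constant factor by running dependent Grover searches
simultaneously. There each stage is a search. In pointer chasing each stage is a single read, and one
amplification is spread over many stages.

\paragraph{Quantum lower bounds for chains} Ozhigov~\cite{Ozhigov} and Farhi, Goldstone, Gutmann and
Sipser~\cite{FGGS} proved linear lower bounds for iterating a function. The term $\Omega(k)$ in
Theorem~\ref{thm:main} is a bound of this known type. For parallel queries, Unruh~\cite{Unruh} treated
iterated hashing from a given start. Chung, Fehr, Huang and Liao~\cite{CFHL} and Blocki, Lee and
Zhou~\cite{BLZ} treated hash chains whose start the algorithm may choose.

The lower bound closest to ours is that of Chia et al.~\cite{Chia} for a chain of $k$ random
permutations. In our notation, they show that $\lfloor(k-1)/2\rfloor$ rounds of width $w$ find $a_k$
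with probability $O(k\sqrt{w/m})$. This amounts to a cost of $\Omega(m/k)$ at that depth, where
Theorem~\ref{thm:main} gives the optimal $\Omega(mk)$. Their bound also allows queries to the inverse
permutations, which ours does not. We know of no earlier quantum algorithm that removes a round from
$L_k$ at cost $o(m)$, and of no earlier quantum lower bound that is tight at every depth.

\section{Directions}\label{sec:directions}

\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
  \item \emph{Constants.} Theorem~\ref{thm:first} gives the leading constant when one round is removed
        from $F_k$. We do not know it for two or more rounds, or for the decision problem $L_k$.
  \item \emph{Inverse queries.} If the tables are permutations that can also be read backwards, the
        upper bound still applies. Does the lower bound?
  \item \emph{A single array.} The strategies of this paper also work when all tables are the same
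        array. The lower bound changes one table at a time, so it does not cover that problem.
  \item \emph{Formalisation.} The proofs use only finite-dimensional linear algebra and elementary
        probability. It would be natural to add them to the Lean development of~\cite{Huseynzade}.
\end{itemize}

\appendix

\section{Randomised algorithms}\label{app:rand}

\begin{prf}[Proof of Proposition~\ref{prop:rand}]
The bound $k/53$ is a special case of Proposition~\ref{prop:lower}. For the other bound assume $d<k$,
and let $m'=2\lfloor m/2\rfloor\ge2m/3$. Take independent uniform permutations of $[m']$ as the
tables, reduce the last one modulo $2$, and fill the remaining column, if there is one, with zeros.
Let $R$ be the number of reads on this random input.

We reveal the permutations gradually. The reads of each round are processed one at a time, in order of
decreasing table index. Each reveals the corresponding entry, before reduction modulo $2$. As soon as
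at least $m'/8$ entries of a table have been revealed, we reveal the whole table. This happens to at
most $8R/m'$ tables. Given the coins and the entries revealed so far, the permutations are independent
and uniform subject to these entries.

Suppose that some chain cell is unrevealed, and let $(t,a_t)$ be the first one. Condition in addition
on all tables after $t$. Then $a_{t+1}$ is uniform on a set of more than $7m'/8$ values, and each
$a_j$ with $j>t$ is an injective function of $a_{t+1}$. This has two consequences. A given cell in a
table after $t$ is a chain cell with conditional probability at most $8/(7m')$. Each label has
conditional probability at most $(m'/2)/(7m'/8)=4/7$.

Consider a round that starts with first unrevealed chain cell $(t,a_t)$. This cell stays unrevealed
while the reads in later tables are processed. Call such a read \emph{lucky} if it reveals a chain
cell by addressing it. The other reads of the round can reveal only one new chain cell, namely
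$(t,a_t)$. So at most $d+Y$ chain cells are revealed in all, where $Y$ is the number of lucky reads
plus the number of tables revealed in full. By the first consequence,
\[
\Ex Y\le\Bigl(\frac87+8\Bigr)\frac{\Ex R}{m'}=\frac{64\,\Ex R}{7m'}.
\]

Let $P$ be the probability that all $k$ chain cells are revealed at the end. By the second
consequence, $2/3\le P+\frac47(1-P)$, so $P\ge2/9$. By Markov's inequality, $P\le\Ex Y/(k-d)$. Hence
$\Ex R\ge\frac7{288}(k-d)m'\ge(k-d)m/62$, and some input attains at least this average.
\end{prf}

\end{document}
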